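# Statistical Robustness of Utility Preference Robust Optimization under a Sliced Kantorovich Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a utility preference robust optimization (PRO) model depends on the data distribution only through the laws of the individual payoffs. The law of its sample estimator depends on their joint law, and existing quantitative robustness bounds use a transport metric on the whole data space. We ask whether one-dimensional information is enough. Let $\delta$ be the largest Kantorovich distance between the laws, under two data distributions, of a long–short combination of feasible payoffs. Suppose that the utilities are 1-Lipschitz and that the payoffs are bounded by one and affine in $k$-dimensional data. We prove that, whatever the ambiguity set, the two laws of the optimal value computed from $N\ge2$ observations are within Kantorovich distance

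$$\delta+O\big(\sqrt{k\delta/N}\,\log N+k\log^2N/N\big).$$

For $k\ge2$ and $k/N\le\delta\le1/2$, the excess over $\delta$ is optimal up to logarithms. A remainder is unavoidable: for fixed $N\ge2$ and $k\ge2$, the worst-case Hölder exponent in $\delta$ is exactly $2/(k+2)$. If short positions are left out of the definition of $\delta$, the worst-case remainder grows to $N^{-1/2}$, up to logarithms.

**Keywords.** PRO, quantitative statistical robustness, max-sliced Kantorovich metric, ridge functions, bootstrap

## 1 Introduction

Consider the maximin expected utility problem

$$\vartheta(P):=\max_{x\in X}\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))].\tag{1.1}$$

Here $f(x,\xi)$ is the payoff of decision $x$, the random vector $\xi\in\mathbb R^k$ has law $P$, and $\mathcal U$ contains the utility functions compatible with what is known about the decision maker [1]. Replacing $P$ by the empirical distribution of $N$ independent observations gives an estimator $\hat\vartheta_N$. Statistical robustness [10, 13] concerns the change in the law of this estimator when the observations come from another distribution $Q$. We measure that change by

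$$\Delta_N(P,Q):=\mathsf{dl}_K\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big),$$

where $\mathsf{dl}_K$ is the Kantorovich metric. Guo and Xu [8, Theorem 4.2] show that if all the functions $u(f(x,\cdot))$ are $L$-Lipschitz, then

$$\Delta_N(P,Q)\le L\,\mathsf{dl}_K(P,Q).\tag{1.2}$$

Later work treats other models and replaces the right-hand side by a Fortet–Mourier metric [9, 17].

These metrics on $\mathbb R^k$ are strong. If $Q$ is the empirical distribution of $n$ points drawn from a density and $k\ge3$, then $\mathsf{dl}_K(P,Q)$ is at least of order $n^{-1/k}$. Stability of $\vartheta$ needs much less. It is governed by the pseudo-metric generated by the integrands [15], which in (1.1) involves only the one-dimensional laws of the payoffs. For bounded affine payoffs and Lipschitz utilities, that pseudo-metric is $O(\sqrt{k/n})$ in the same example.

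Guo and Xu distinguish stability from statistical robustness, and they discuss such pseudo-metrics [8, Remarks 2.1 and 3.2]. This suggests a question that appears not to have been asked: *does (1.2) survive when its right-hand side uses only one-dimensional laws?*

The triangle inequality gives such a bound with a remainder of order $N^{-1/2}$. That is the size of the fluctuations of $\hat\vartheta_N$, so it says nothing about their distribution. The difficulty is that the law of a sample maximum depends on how competing decisions move together.

Our answer has three parts. All utilities are 1-Lipschitz, and $\delta$ denotes the distance described in the abstract.

- For bounded payoffs, (1.2) holds with $\delta$ on the right, with leading constant one, up to a remainder controlled by the metric entropy of the payoffs (Theorem 4.1). For affine payoffs this gives $\Delta_N\le2\delta+O(k\log^2N/N)$. No condition is imposed on the size of $\mathcal U$, on concavity, or on uniqueness of optimizers.
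- For affine payoffs under a $p$-th moment bound, the remainder becomes $N^{1/p-1}$, up to logarithms (Corollary 4.2). For bounded affine payoffs we also obtain a uniform finite-sample bootstrap bound (Corollary 5.1).
- For bounded affine payoffs and $k\ge2$, the excess over $\delta$ is sharp up to logarithms when $k/N\le\delta\le1/2$ (Proposition 6.1). For fixed $N\ge2$, the sharp Hölder exponent is $2/(k+2)$ (Theorem 6.1). The improvement over $N^{-1/2}$ is lost, up to logarithms, if $\delta$ involves only long positions (Proposition 6.2).

The closest earlier bound comes from combining (1.2) with the inequality of Bobkov and Götze [2] between the Kantorovich metric and its max-sliced version. It is of order $\delta^{2/(k+2)}$. Niles-Weed and Shkrob [14], building on [3], proved that this exponent is optimal for the comparison of the two metrics; see also [18]. So no better comparison of the metrics can yield Theorem 4.1.

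We instead replace one observation at a time in a smoothed maximum, a method familiar from [4, 5]. The new ingredient is a dimension-free estimate for products of Lipschitz functions of the payoffs, which controls every order of the resulting expansion.

Section 2 fixes notation and Section 3 proves the product estimate. Section 4 contains the robustness bounds, Section 5 the application to resampling, and Section 6 the lower bounds.

## 2 Problem setup

Let $X$ be compact, let $\Xi\subset\mathbb R^k$ be a Borel set carrying the data, and let $f$ be continuous. We write $\mathbb 1_\xi$ for the unit mass at $\xi$, and $\mathscr L$ for the set of 1-Lipschitz functions on $\mathbb R$ that vanish at $0$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. On the real line, $\mathsf{dl}_K$ equals the $L^1$ distance between distribution functions.

**Assumption 2.1** *The set $\mathcal U$ is nonempty, its members are nondecreasing and 1-Lipschitz on $\mathbb R$, and $\inf_{u\in\mathcal U}u(0)>-\infty$.*

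**Assumption 2.2** *$|f|\le1$ on $X\times\Xi$.*

Other Lipschitz constants and bounds are covered by rescaling.

**Definition 2.1 (Sliced pseudo-metric)** *Let $\mathcal Z$ be the convex hull of $\{\pm f(x,\cdot):x\in X\}$. For a signed measure $\mu$ on $\Xi$, put*

$$\|\mu\|_f:=\sup_{Z\in\mathcal Z,\ \phi\in\mathscr L}\Big|\int\phi(Z)\,d\mu\Big|.$$

*Define*

$$\mathsf{dl}_f(P,Q):=\|P-Q\|_f=\sup_{Z\in\mathcal Z}\mathsf{dl}_K(P\circ Z^{-1},Q\circ Z^{-1}),$$

*and let $\mathsf{dl}_f^+(P,Q)$ be the same supremum taken only over $Z=f(x,\cdot)$, $x\in X$.*

Directly from (1.1),

$$|\vartheta(P)-\vartheta(Q)|\le\mathsf{dl}^+_f(P,Q)\le\mathsf{dl}_f(P,Q).\tag{2.1}$$

If every $f(x,\cdot)$ is $L$-Lipschitz, then $\mathsf{dl}_f\le L\,\mathsf{dl}_K$. If $f(x,\xi)=x^T\xi$ and $X$ is convex and symmetric, then $\mathsf{dl}_f=\mathsf{dl}_f^+$. When $X$ is the Euclidean unit ball, both equal the max-sliced Kantorovich metric.

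Let $J_N$ be the least number of payoffs $f(x_j,\cdot)$, $x_j\in X$, needed to approximate every payoff within $1/N$ uniformly on $\Xi$. We call the model *affine* if $X\subset\mathbb R^{1+k}$ and $f((x_0,\bar x),\xi)=x_0+\bar x^T\xi$. Under Assumption 2.2, the payoffs of an affine model lie in the unit ball of a normed space of dimension at most $k+1$. The usual volume estimate gives

$$J_N\le(1+2N)^{k+1}.\tag{2.2}$$

We denote by $\omega_k(N,\delta)$ the supremum of $\Delta_N(P,Q)$ over all affine models with $k$-dimensional data satisfying Assumptions 2.1 and 2.2, and all $P,Q$ on $\Xi$ with $\mathsf{dl}_f(P,Q)\le\delta$.

**Proposition 2.1** *In an affine model satisfying Assumptions 2.1 and 2.2, the empirical distribution $P_n$ of $n$ independent draws from $P$ satisfies $\mathbb E\,\mathsf{dl}_f(P_n,P)\le C\sqrt{k/n}$. Consequently,*

$$\Delta_N(P,Q)\le\mathsf{dl}_f^+(P,Q)+C\sqrt{k/N}.\tag{2.3}$$

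**Proof.** Every $Z\in\mathcal Z$ is affine with values in $[-1,1]$. Hence $\mathsf{dl}_f(P_n,P)\le2\sup_H|P_n(H)-P(H)|$, where $H$ ranges over half-spaces. These have VC dimension $k+1$, so the expected supremum is at most $C\sqrt{(k+1)/n}$ [16, Theorem 8.3.23]. For (2.3), compare the two laws with $\mathbb 1_{\vartheta(P)}$ and $\mathbb 1_{\vartheta(Q)}$, and use (2.1). ■

## 3 Products of Lipschitz functions of the payoffs

We first write a product of Lipschitz functions of two variables as a superposition of Lipschitz ridge functions. The underlying identity (3.2) is a form of Radon inversion for quadrants. What matters here is that the Lipschitz constants are bounded uniformly in the direction.

**Lemma 3.1** *Let $\phi,\psi\in\mathscr L$. There are functions $\Phi_\tau,\Psi_\tau$, $0<|\tau|\le1$, jointly measurable with $\tau$, which vanish at $0$, are $C$-Lipschitz and are bounded by $C\sqrt{|\tau|}$, such that*

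$$\phi(s)\psi(t)=\int_{-1}^1\big[\Phi_\tau(s+\tau t)+\Psi_\tau(t+\tau s)\big]\frac{d\tau}{\tau},\qquad |s|,|t|\le1.\tag{3.1}$$

**Proof.** Redefine $\phi$ and $\psi$ outside $[-1,1]$ so that they remain 1-Lipschitz and vanish outside $[-2,2]$. Then $\phi(s)=\frac12\int\operatorname{sgn}(s-a)\phi'(a)\,da$, and likewise for $\psi$.

Expanding the logarithm on $(0,1)$ and using the symmetry $\tau\mapsto1/\tau$ gives

$$\int_0^\infty\log\Big|\frac{1+\tau}{1-\tau}\Big|\frac{d\tau}\tau=4\sum_{j\ge0}(2j+1)^{-2}=\frac{\pi^2}2.$$

Rescale $\tau$, split the integral at $1$, and invert $\tau$ in the second part. For $s,t\ne0$ this yields

$$\operatorname{sgn}(s)\operatorname{sgn}(t)=\frac2{\pi^2}\int_0^1\Big(\log\Big|\frac{s+\tau t}{s-\tau t}\Big|+\log\Big|\frac{t+\tau s}{t-\tau s}\Big|\Big)\frac{d\tau}\tau.\tag{3.2}$$

Both logarithms have the sign of $st$, so the absolute integral is bounded independently of $(s,t)$. Replace $(s,t)$ by $(s-a,t-b)$, multiply by $\frac14\phi'(a)\psi'(b)$, and apply Fubini's theorem. We obtain (3.1) with

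$$\Phi_\tau(y)=\frac1{2\pi^2}\iint\log|y-a-\tau b|\,\phi'(a)\psi'(b)\,da\,db,$$

and with $\Psi_\tau$ defined by exchanging $\phi$ and $\psi$.

To estimate $\Phi_\tau$, let

$$g(w):=\int\log|w-b|\,\psi'(b)\,db=\text{p.v.}\int\frac{\psi(b)}{w-b}\,db.$$

This is $\pi$ times the Hilbert transform of $\psi$, so $\|g\|_2+\|g'\|_2\le C$. For $|w|\ge4$ we have $|g'(w)|=\big|\int\psi(b)(w-b)^{-2}db\big|\le Cw^{-2}$. Hence $\|g'\|_1\le C$. Since $\int\psi'=0$,

$$\Phi_\tau(y)=\frac1{2\pi^2}\int\phi'(a)\,g\Big(\frac{y-a}\tau\Big)\,da.$$

The Cauchy–Schwarz inequality gives $|\Phi_\tau|\le C\sqrt{|\tau|}$. The function $g(\cdot/\tau)$ has total variation $\|g'\|_1$ and $|\phi'|\le1$, so $\Phi_\tau$ is $C$-Lipschitz. The same bounds hold for $\Psi_\tau$.

Finally, the left-hand side of (3.1) vanishes at $s=t=0$. We may therefore subtract from $\Phi_\tau$ and $\Psi_\tau$ their values at $0$. ■

**Proposition 3.1** *Let Assumption 2.2 hold and let $\delta\ge\max\{\mathsf{dl}_f(P,Q),1/N\}$. There is an absolute constant $C_0\ge1$ such that, with $\Lambda:=C_0\log(eN)$,*

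$$\Big|\int\prod_{l=1}^{\ell}\phi_l(Z_l)\,d(P-Q)\Big|\le\delta\,\Lambda^{\ell-1}\tag{3.3}$$

*for all $\ell\ge1$, $\phi_l\in\mathscr L$ and $Z_l\in\mathcal Z$.*

**Proof.** Let $\mu$ be a signed measure with $|\mu|(\Xi)\le2$ and $\|\mu\|_f\le\eta$, where $\eta\ge1/N$. Take $Z,W\in\mathcal Z$ and $\phi,\psi\in\mathscr L$. Since $(Z+\tau W)/2\in\mathcal Z$, Lemma 3.1 gives

$$\Big|\int\Phi_\tau(Z+\tau W)\,d\mu\Big|\le C\min\{\eta,\sqrt{|\tau|}\},$$

and similarly for $\Psi_\tau$. Splitting the integral at $N^{-2}$, we find

$$\Big|\int\phi(Z)\psi(W)\,d\mu\Big|\le C\int_0^1\min\{\eta,\sqrt\tau\}\frac{d\tau}\tau\le C\Big(\frac2N+2\eta\log N\Big)\le\Lambda\eta.$$

Thus the signed measure $\nu=\psi(W)\mu$ satisfies $\|\nu\|_f\le\Lambda\eta$. It also satisfies $|\nu|(\Xi)\le2$, because $|\psi(W)|\le1$. Starting from $\mu=P-Q$ and repeating this step $\ell-1$ times proves (3.3). ■

## 4 Statistical robustness

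### 4.1 The main bound

**Theorem 4.1 (Sliced statistical robustness)** *Let Assumptions 2.1 and 2.2 hold, suppose that $J_N<\infty$, and put*

$$r_N:=\frac{\log(eN)\log(eJ_N)}N.$$

*For all $P,Q$ on $\Xi$, with $\delta=\mathsf{dl}_f(P,Q)$,*

$$\Delta_N(P,Q)\le\delta+C\big(\sqrt{\delta r_N}+r_N\big).\tag{4.1}$$

*In particular, $\Delta_N(P,Q)\le2\delta+Cr_N$.*

**Proof.** Put $\delta'=\max\{\delta,1/N\}$. Fix $s\in(0,1/2]$ and let $t=s/\Lambda$, with $\Lambda$ as in Proposition 3.1.

*Step 1: smoothing the maximum.* Let $Z_j=f(x_j,\cdot)$, $j\le J_N$, be the approximating payoffs, and set

$$V_j:=\inf_{u\in\mathcal U}\sum_{i=1}^Nu(Z_j(\xi^i)).$$

Then $|N\hat\vartheta_N-\max_jV_j|\le1$. Let $G_j$ be independent standard Gumbel variables, independent of the sample, and let $T:=\max_j(V_j+G_j/t)$. Since $\mathbb Ee^{|G_1|/2}<\infty$, we have $\mathbb E\max_j|G_j|\le C\log(eJ_N)$. Under either distribution, therefore,

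$$\mathbb E|T-N\hat\vartheta_N|\le1+C\log(eJ_N)/t.\tag{4.2}$$

Given the sample, the distribution function of $T$ is

$$F(y)=\exp\Big(-\sum_je^{t(V_j-y)}\Big).$$

*Step 2: changing one observation.* Fix all observations but one, and call the remaining one $\xi$. An infimum of 1-Lipschitz functions is 1-Lipschitz. Hence $V_j=c_j+\phi_j(Z_j(\xi))$, where the constants $c_j$ and the functions $\phi_j\in\mathscr L$ depend only on the fixed observations. Define

$$\pi_j:=\frac{e^{tc_j}}{\sum_le^{tc_l}},\qquad a:=e^{-ty}\sum_le^{tc_l},\qquad w(\xi):=\sum_j\pi_j\big(e^{t\phi_j(Z_j(\xi))}-1\big).$$

In this notation, $F(y)=e^{-a}e^{-aw(\xi)}$.

Expand the exponentials in $w$. This expresses $w^m$ as a uniformly and absolutely convergent series, with nonnegative coefficients, of products of the form in (3.3). The coefficients of the products with $\ell$ factors add up to the coefficient of $z^\ell$ in $(e^{tz}-1)^m$. Proposition 3.1 therefore gives

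$$\Big|\int w^m\,d(P-Q)\Big|\le\frac{\delta'}\Lambda(e^s-1)^m,\qquad m\ge1.$$

Now expand $e^{-aw}$. The constant term has integral zero against $P-Q$. Since $|dy|=da/(ta)$, we obtain

$$\begin{aligned}\int_{\mathbb R}\Big|\int F(y)\,d(P-Q)\Big|\,dy&\le\frac{\delta'}{t\Lambda}\sum_{m\ge1}(e^s-1)^m\int_0^\infty\frac{e^{-a}a^{m-1}}{m!}\,da\\&=\frac{\delta'}s\log\frac1{2-e^s}\ \le\ \delta'(1+3s).\end{aligned}\tag{4.3}$$

For the last inequality, note that $\log\frac1{2-e^s}=s+s^2+\cdots$ has nonnegative Taylor coefficients. It thus suffices to check the inequality at $s=1/2$, where the logarithm is less than $1.05$.

*Step 3: changing all observations.* Pass from $Q^{\otimes N}$ to $P^{\otimes N}$ one coordinate at a time. Averaging (4.3) over the other coordinates shows that each step moves the law of $T$ by at most $\delta'(1+3s)$ in $\mathsf{dl}_K$. Together with (4.2), this gives

$$\Delta_N(P,Q)\le\delta'+3s\delta'+Cr_N/s.$$

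Take $s=\min\{1/2,\sqrt{r_N/\delta'}\}$ and use $\delta'\le\delta+r_N$. ■

**Remark 4.1** The ambiguity set is never discretized, which is why its size does not appear. The proof uses only that $V_j$ is a 1-Lipschitz function of each of the numbers $Z_j(\xi^i)$. It therefore applies to any other sample criterion with this property.

### 4.2 Special cases

Substituting (2.2) into Theorem 4.1 gives the bound announced in the abstract.

**Corollary 4.1 (Affine models)** *For all $k,N\ge1$ and $\delta\ge0$,*

$$\omega_k(N,\delta)\le\delta+C\Big(\log(eN)\sqrt{\frac{k\delta}N}+\frac{k\log^2(eN)}N\Big).$$

Boundedness can be replaced by a moment condition of the kind used in [8, Theorem 4.1].

**Corollary 4.2 (Unbounded payoffs)** *Consider an affine model satisfying Assumption 2.1, and let $\bar f(\xi):=\max_{x\in X}|f(x,\xi)|$. If $\mathbb E_P\bar f^{\,p}\le\kappa$ and $\mathbb E_Q\bar f^{\,p}\le\kappa$ for some $p>1$ and $\kappa>0$, then*

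$$\Delta_N(P,Q)\le2\,\mathsf{dl}_f(P,Q)+Ck\,\kappa^{1/p}N^{1/p-1}\log^2(eN).$$

**Proof.** Let $R=(\kappa N)^{1/p}$ and $\tilde f=fR/\max\{\bar f,R\}$. Passing from $f$ to $\tilde f$ changes each $Z\in\mathcal Z$ by at most $(\bar f-R)_+$. The mean of this quantity under $P$ or $Q$ is at most $\kappa R^{1-p}=R/N$. So $\Delta_N$ and $\mathsf{dl}_f$ each change by at most $2R/N$.

The payoffs $\tilde f(x,\cdot)/R$ are bounded by one and span a space of dimension at most $k+1$, so (2.2) holds for them. Apply Theorem 4.1 to these payoffs and the utilities $u(R\,\cdot)/R$. ■

The remainder is thus $o(N^{-1/2})$ whenever $p>2$.

**Example 4.1** The power of $N$ in Corollary 4.2 is attained. Let $X$ be the unit simplex in $\mathbb R^4$, $f(x,\xi)=x^T\xi$, and $u(t)=t$. With $R=(\kappa N)^{1/p}$, take

$$Q=\mathbb 1_0,\qquad P=\Big(1-\frac1N\Big)\mathbb 1_0+\frac1{4N}\sum_{j=1}^4\mathbb 1_{R\mathbf e_j}.$$

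Then $\mathbb E_P\bar f^{\,p}=\kappa$ and $\mathsf{dl}_f(P,Q)=R/(4N)$. Under $P$, we have $\hat\vartheta_N\ge R/N$ with probability at least $1-1/e$. Hence $\Delta_N-2\,\mathsf{dl}_f\ge(1/2-1/e)\kappa^{1/p}N^{1/p-1}$.

## 5 Application to resampling

Let $\mathcal L_N(P)$ be the law of $\sqrt N(\hat\vartheta_N-\vartheta(P))$ under $P^{\otimes N}$. Given $n$ observations, the $N$-out-of-$n$ bootstrap estimates it by $\mathcal L_N(P_n)$. Asymptotic consistency of this procedure for directionally differentiable functionals goes back to Dümbgen [6]. The next bound holds at finite sample sizes, uniformly over models and distributions.

**Corollary 5.1** *In every affine model satisfying Assumptions 2.1 and 2.2, and for every $P$ on $\Xi$,*

$$\mathbb E\,\mathsf{dl}_K\big(\mathcal L_N(P_n),\mathcal L_N(P)\big)\le C\Big(\sqrt{\frac{kN}n}+\frac{k\log^2(eN)}{\sqrt N}\Big).$$

**Proof.** By (2.1) and Theorem 4.1, the distance is at most $\sqrt N\big(3\,\mathsf{dl}_f(P_n,P)+Cr_N\big)$. Take expectations and use Proposition 2.1 and (2.2). ■

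For fixed $k$, the bound tends to zero whenever $N\to\infty$ and $N/n\to0$. The same argument based on (1.2) would require $n\gg N^{k/2}$ for distributions with a density in dimension $k\ge3$. The bound (2.3) would give no convergence at all.

## 6 Sharpness

### 6.1 The size of the remainder

**Proposition 6.1** *If $k\ge2$ and $k/N\le\delta\le1/2$, then*

$$\frac16\sqrt{\frac{k\delta}N}\le\omega_k(N,\delta)-\delta\le C\log^2(eN)\sqrt{\frac{k\delta}N}.$$

*The lower bound holds already for a linear utility, linear payoffs and a convex symmetric set $X$.*

**Proof.** The upper bound follows from Corollary 4.1.

For the lower bound, put $q=\lfloor k/2\rfloor$ and work in $\mathbb R^{2q}\subset\mathbb R^k$. Let $u(t)=t$, $f(x,\xi)=x^T\xi$, $\Xi=\{0,\mathbf e_1,\dots,\mathbf e_{2q}\}$ and

$$X=\{x:|x_{2i-1}|+|x_{2i}|\le1,\ i\le q\}.$$

Let $Q=\mathbb 1_0$. Let $P$ give mass $\delta/q$ to each $\mathbf e_j$ and the remaining mass to $0$. Then $\mathsf{dl}_f(P,Q)=\max_{x\in X}\mathbb E_P|x^T\xi|=\delta$.

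If $N_j$ counts the observations equal to $\mathbf e_j$, then $N\hat\vartheta_N=\sum_i\max\{N_{2i-1},N_{2i}\}$. Hence

$$\Delta_N(P,Q)=\mathbb E_P\hat\vartheta_N=\delta+\frac q{2N}\,\mathbb E|N_1-N_2|.$$

The difference $N_1-N_2$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $\sigma^2=2N\delta/q\ge1$, and its fourth moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|N_1-N_2|\ge\sigma/2$. Since $2q\ge k/2$, the lower bound follows. ■

### 6.2 Fixed sample size

The next result shows that the remainder cannot be removed by enlarging the constant in front of $\delta$. Its lower bound superposes thin perturbations with distinct normals, as in [3, 14]. Those constructions separate two metrics by means of an arbitrary Lipschitz test function. Here all the perturbations must be detected by the optimal value of a single model, and this dictates their arrangement.

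**Theorem 6.1 (Hölder exponent)** *For $k\ge2$, $N\ge2$ and $0<\delta\le1/N$,*

$$\frac{c_k}N(N\delta)^{2/(k+2)}\le\omega_k(N,\delta)\le36\sqrt k\,\delta^{2/(k+2)}.$$

*The lower bound holds already for a finite set $X$ and the single concave utility $u(t)=\min\{t,0\}$.*

**Proof.** *Upper bound.* Let $B$ be the convex hull of the vectors $\pm\bar x$, $x\in X$. The payoffs depend only on the projection of $\xi$ onto the span of $B$, whose dimension we call $k'$. We may assume $1\le k'\le k$. By John's theorem, after a linear change of variables, $B$ lies between the Euclidean balls of radii $1$ and $\sqrt k$ in $\mathbb R^{k'}$. The payoffs are then $\sqrt k$-Lipschitz, the data have diameter at most $2$, and the max-sliced distance between $P$ and $Q$ is at most $\delta$.

For measures on the unit ball of $\mathbb R^{k'}$, [2, (1.6)] bounds $\mathsf{dl}_K$ by $18$ times the max-sliced distance raised to the power $2/(k'+2)$. After scaling, $\mathsf{dl}_K(P,Q)\le36\,\delta^{2/(k+2)}$. Now apply (1.2).

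*Lower bound, Step 1: the model.* Write $d=k-1$ and $\xi=(z,y)\in\mathbb R^d\times\mathbb R$. For an integer $m\ge1$, set

$$h=m^{-d},\qquad\rho=\sqrt{mh},\qquad\alpha=\rho/m,\qquad A=\alpha\mathbb Z^d\cap[0,1]^d.$$

Then $\alpha\rho=h$, $\rho\le1$, and $|A|\ge\alpha^{-d}=h^{-k/2}$.

List $\{0,\dots,m-1\}^d$ as a path $\gamma_0,\dots,\gamma_{m^d-1}$ with steps of length one. For $a\in A$, define $n_a$ by $a/\alpha\equiv\gamma_{n_a}\pmod m$, and put $s_a=hn_a\in[0,1)$. The vector $b-a$ is congruent to $\alpha(\gamma_{n_b}-\gamma_{n_a})$ modulo $\rho\mathbb Z^d$. A vector of norm at most $\rho/2$ is shortest in its congruence class, so

$$|b-a|\le\rho/2\ \Longrightarrow\ \rho|b-a|\le|s_b-s_a|.\tag{6.1}$$

Define affine functions and plates by

$$T_a(z,y)=a^Tz-\tfrac12|a|^2-s_a-y,\qquad\Pi_a=\{|z-a|\le\rho/4,\ -h/4\le T_a\le0\}.$$

Choose $K\ge1$, depending only on $k$, such that $|T_b|\le K$ on every plate and $\frac12|b|^2+s_b\le K$ for all $b\in A$. Put $y_0=2K+2$ and $\xi^0=(0,y_0)$. Let $\Xi$ consist of the plates and $\xi^0$.

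The decisions are indexed by $a\in A$, with payoffs

$$f_a=\sigma_aT_a,\qquad\sigma_a=\frac{y_0-s_a/(4(N-1))}{y_0+\frac12|a|^2+s_a}\in[\tfrac12,1].$$

This choice gives

$$f_a(\xi^0)=-y_0+\frac{s_a}{4(N-1)}<0.\tag{6.2}$$

We have $|f_a|\le y_0$ on $\Xi$. Dividing all payoffs by $y_0$ enforces Assumption 2.2 and divides both $\Delta_N$ and $\mathsf{dl}_f$ by $y_0$. We may therefore omit this normalization.

*Step 2: the distributions.* Let $\epsilon=h/(8(k+1))$. Take three independent random elements:

- $a$ is uniform on $A$;
- $\zeta\in\mathbb R^d$ has a fixed smooth rotation-invariant density supported in $\{|\zeta|\le1/4\}$;
- $I$ is binomial with parameters $(k+1,1/2)$, conditioned on its parity.

Put $z=a+\rho\zeta$, and determine $y$ by $f_a(z,y)=-\epsilon I$. Then $(z,y)\in\Pi_a$. Call its law $P'$ when $I$ is conditioned to be even, and $Q'$ when $I$ is conditioned to be odd. Finally, let

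$$P=(1-1/N)\mathbb 1_{\xi^0}+P'/N,\qquad Q=(1-1/N)\mathbb 1_{\xi^0}+Q'/N.$$

Any $Z\in\mathcal Z$ has linear part $v^Tz+wy$ with $|w|\le1$. Given $a$,

$$Z=\text{const}_a+\rho(v+wa)^T\zeta+w\epsilon I/\sigma_a.$$

If $w=0$, the laws of $Z$ under $P'$ and $Q'$ agree. Otherwise, take $\phi\in\mathscr L$ and set $G(t)=\mathbb E\,\phi(\text{const}_a+\rho|v+wa|\zeta_1+t)$. This function is 1-Lipschitz and satisfies $|G^{(k+1)}|\le C_k(\rho|v+wa|)^{-k}$.

Up to sign, the two conditional expectations of $\phi(Z)$ differ by $2^{-k}$ times a finite difference of $G$ of order $k+1$, with step at most $|w|h$. Since $h/\rho=\alpha$, they differ by at most

$$C_kh\min\Big\{1,\Big(\frac\alpha{|a+v/w|}\Big)^k\Big\}.$$

The sum of these minima over $a\in\alpha\mathbb Z^{k-1}$ is at most $C_k$. Averaging over $a\in A$, we conclude that

$$\mathsf{dl}_f(P,Q)\le K'h^{1+k/2}/N\tag{6.3}$$

for some $K'$ depending only on $k$.

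*Step 3: each plate selects its own decision.* We claim that at a point $\xi\in\Pi_a$ generated as above,

$$\max_{b\in A}\big[\tfrac14s_b+u(f_b(\xi))\big]=\tfrac14s_a-\epsilon I=\epsilon\big(2(k+1)n_a-I\big).\tag{6.4}$$

The term $b=a$ has this value, which is at least $s_a/4-h/8$. For $b\ne a$,

$$T_b\le T_b-T_a\le\tfrac14\rho|b-a|-\tfrac12|b-a|^2-(s_b-s_a).$$

There are three cases.

- If $n_b<n_a$, the term is at most $s_b/4\le s_a/4-h/4$.
- If $n_b=n_a$, then $|b-a|\ge\rho$, so $T_b\le-\rho^2/4\le-h/4$. The term is at most $s_a/4-h/8$.
- If $n_b>n_a$, then $T_b\le-\frac34(s_b-s_a)$. This is immediate when $|b-a|>\rho/2$, and follows from (6.1) otherwise. The term is at most $s_a/4-(s_b-s_a)/8\le s_a/4-h/8$.

This proves (6.4).

*Step 4: the laws of the estimator.* Let $M$ count the observations different from $\xi^0$, and put $S=N\hat\vartheta_N+Ny_0$. By (6.2),

$$S=My_0+\max_{b\in A}\Big[\frac{N-M}{N-1}\cdot\frac{s_b}4+\sum_{i:\,\xi^i\ne\xi^0}u(f_b(\xi^i))\Big].$$

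Thus $M(y_0-K)\le S\le My_0+1/2$. In particular, the values of $S$ with $M=1$ are at distance at least $1$ from those with $M\ne1$.

On $\{M=1\}$, (6.4) shows that $(S-y_0)/\epsilon$ is an even integer under $P$ and an odd integer under $Q$. This event has probability $(1-1/N)^{N-1}\ge1/e$. Use as test function the distance to the support of the law of $S$ under $P$. It gives $\Delta_N(P,Q)\ge\epsilon/(eN)$.

Choose the least $m$ with $K'h^{1+k/2}\le N\delta$. Then (6.3) gives $\mathsf{dl}_f(P,Q)\le\delta$. Minimality of $m$ and $N\delta\le1$ give $h\ge c_k(N\delta)^{2/(k+2)}$, which completes the proof. ■

### 6.3 The role of short positions

By (2.1), stability needs only $\mathsf{dl}_f^+$. We now show that Theorem 4.1 fails for this smaller pseudo-metric, even when $X$ is convex. Indeed, (2.3) is then optimal in $N$ up to logarithms. The example uses a parity construction, a device also used for restricted projections in [12].

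**Proposition 6.2** *Let $X$ be the unit simplex in $\mathbb R^2$, $f(x,\xi)=x^T\xi$, and $\Xi=[-1,1]^2$. For every sufficiently large $N$, there are distributions $P,Q$ and a convex nondecreasing 1-Lipschitz utility $u$ such that, with $\mathcal U=\{u\}$,*

$$\mathsf{dl}_f^+(P,Q)\le2N^{-2}\qquad\text{and}\qquad\Delta_N(P,Q)\ge cN^{-1/2}(\log N)^{-7/2}.$$

**Proof.** Let $m$ be the least multiple of $4$ with $m\ge\log_2N$. Put $h=1/(5m)$ and $\lambda=\pi/(4h)$. Let $S$ be the sum of $m$ independent variables with the uniform law $U$ on $[-4h,4h]$. Independently, let $D$ be $h$ times a sum of $m$ uniform signs. Condition the number of minus signs to be even under $P$ and odd under $Q$. Set $\xi=(S+D,S-D)\in\Xi$.

Every payoff has the form $S+\tau D$ with $|\tau|\le1$. Its laws under $P$ and $Q$ differ by $2\nu^{*m}$, where

$$\nu=\tfrac12(\mathbb 1_{\tau h}-\mathbb 1_{-\tau h})*U.$$

The total variation norm of $\nu$ is $|\tau|/4$. Hence $\mathsf{dl}^+_f(P,Q)\le2\cdot4^{-m}\le2N^{-2}$.

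On $[-1,1]$, define

$$u(t)=\tfrac14\big(2t+\tfrac12t^2+\lambda^{-2}\cos\lambda t\big),$$

and extend it by its tangents at $\pm1$. Then $0\le u'\le1$ and $u''\ge0$. By convexity, the sample objective is maximized at a vertex of $X$. Therefore

$$\hat\vartheta_N=\frac1{2N}\sum_i\big(u(\xi_1^i)+u(\xi_2^i)\big)+\frac1{2N}\Big|\sum_iY_i\Big|,$$

where the $Y_i$ are independent copies of

$$Y=u(S+D)-u(S-D)=D\Big(1+\frac S2\Big)-\frac{\sin\lambda S\,\sin\lambda D}{2\lambda^2}.$$

Under both distributions, $D$ is symmetric and the signs are pairwise independent. So $\mathbb EY=0$ and $\mathbb ED^2=mh^2$. Moreover, $\sin^2\lambda D$ equals $0$ under $P$ and $1$ under $Q$.

The characteristic function of $S$ has zeros of order $m$ at $\lambda$ and $2\lambda$. Hence $\mathbb E\sin\lambda S=\mathbb E[S\sin\lambda S]=0$ and $\mathbb E\sin^2\lambda S=1/2$. The two variances of $Y$ therefore satisfy

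$$\sigma_P^2\le C/m,\qquad\sigma_Q^2=\sigma_P^2+\frac1{8\lambda^4}.$$

It follows that $\sigma_Q-\sigma_P\ge cm^{-7/2}$.

For independent copies of a centred variable $Y$ with variance $\sigma^2$, the mean central limit theorem [7] bounds the Kantorovich distance between the law of $\sum_{i\le N}Y_i$ and $\mathcal N(0,N\sigma^2)$ by $\mathbb E|Y|^3/\sigma^2$. Here this is at most $2$. Comparing the means of $\hat\vartheta_N$, we get

$$\Delta_N(P,Q)\ge\frac{\sigma_Q-\sigma_P}{\sqrt{2\pi N}}-\frac2N-\frac2{N^2},$$

which gives the claim for large $N$. ■

**Remark 6.1** Two gaps remain. We do not know whether the logarithms in Corollary 4.1 are necessary. Also, for $\delta\le1/N$, Theorem 6.1 determines the exponent of $\delta$ but not how the constant depends on $N$.
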